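# The price of exact fusion in Hüsler-Reiss block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex fusion penalties aim to estimate a block-structured Hüsler-Reiss precision matrix and to identify its clusters in a single step. We determine what this costs. Consider $d$ variables in clusters of size at least $d/K$, where $K$ divides $d$ and $2\le K\le d/\log d$. The non-zero eigenvalues of the precision matrix are assumed to be at least one and within a bounded ratio. We use the rank-based empirical variogram with $k$ exceedances in the Poisson limit, where there is no threshold bias, and let $k\to\infty$ with $d$ fixed, keeping all constants free of $d$ and $K$.

If the minimiser is to have exactly the true partition, every convex penalty fixed in advance has a worst-case scaled squared error of order at least $dK^2\log(d/K)/k$, however it is tuned. We construct an explicit norm, based on optimal transport to the Gaussian measure, which recovers the partition with error of order $dK^2\log(d)/k$. The two bounds match for $K\le d^{1-\epsilon}$ with $\epsilon>0$ fixed. Pairwise Clusterpath penalties, with fixed weights or exponential weights of parameter $o(k)$, have worst-case error of order at least $d^2/k$, and at least $d^2K^2/k$ when they fuse exactly.

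## 1 Introduction

The joint behaviour of rare events is commonly described through the limit of threshold exceedances. In the Hüsler-Reiss family, this limit is governed by a precision matrix that acts much like its Gaussian counterpart (Engelke and Hitz, 2020; Hentschel et al., 2025). In dimension $d$ the matrix has $d(d-1)/2$ free entries, while extreme observations are scarce, so some structure has to be imposed.

Capel et al. (2026) propose a block structure, in which variables of the same cluster are interchangeable. They estimate it with a convex penalty on the differences between rows, following convex clustering (Hocking et al., 2011) and its version for Gaussian graphical models (Touw et al., 2024), and they prove consistency in fixed dimension. As they observe, the minimiser of their criterion need not be block-structured. Their algorithm therefore merges nearby rows and refits. It is natural to ask whether a better convex penalty could return the partition by itself, and how accurate the resulting estimator could be.

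Earlier work answers neighbouring questions. Sufficient conditions for exact recovery by sum-of-norms clustering are given by Panahi et al. (2017) and Sun et al. (2021). Hejný et al. (2024) study pattern recovery in fixed dimension for penalties such as SLOPE and the fused lasso. The conflict between selection and estimation is well known for the lasso (Zou, 2006), and Bellec (2018) bounds the error of a given convex estimator from below through its noise barrier and its large-signal bias. Celentano and Montanari (2022) and Traonmilin et al. (2021) optimise over whole classes of convex penalties, for regression risk and for recovery from linear measurements respectively. Bunea et al. (2020) find the separation that any method needs in order to cluster variables. To our knowledge, the error that exact fusion forces on the best convex penalty has not been determined.

Our contributions are threefold. They hold in the framework of Section 4: well-conditioned matrices, clusters of size at least $d/K$, no threshold bias, and $k\to\infty$ with $d$ fixed.

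First, we prove that exact fusion by any convex penalty fixed in advance costs at least $dK^2\log(d/K)/k$ in the worst case, up to a constant.

Second, we construct a penalty that fuses exactly at cost $dK^2\log(d)/k$. The unpenalised error has order $d^2/k$, so exact convex fusion can gain an order of magnitude precisely when $K\ll\sqrt{d/\log d}$.

Third, we show that pairwise penalties never gain more than a constant factor in the worst case. This includes the penalty of Capel et al. under their condition on the weights.

Section 2 recalls the model and Section 3 introduces the penalties. Section 4 states the results, and Section 5 concludes. The proofs are gathered in the Appendix.

## 2 Theoretical background

### 2.1 Notation

We write $e_1,\dots,e_d$ for the canonical basis, $\|\cdot\|$ for the Euclidean norm, and $\Pi=I-\mathbf 1\mathbf 1^\top/d$. Matrices carry the trace inner product. Their Frobenius, operator, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $A^+$ is the pseudo-inverse of $A$.

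Let $\mathbb S$ be the space of symmetric matrices with zero row sums, and let $\mathbb S_+$ consist of those that are positive definite on $\mathbf 1^\perp$. A *relabelling* of a matrix applies the same permutation to its rows and columns. The relabelling of $A$ that exchanges $i$ and $j$ is $A^{(ij)}$.

### 2.2 The Hüsler-Reiss precision matrix

For $\Theta\in\mathbb S_+$, put $\Sigma=\Theta^+$ and $\Gamma_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$. The Hüsler-Reiss exponent measure $\Lambda$ on $(0,\infty)^d$ has the following form for every index $m$ (Engelke et al., 2015). In the coordinates $y_m$ and $w=\Pi\log y$,
$$
\Lambda=y_m^{-2}\,dy_m\otimes\mathcal N(\mu_m,\Sigma),\qquad \mu_m=-\tfrac12\Pi\Gamma e_m. \tag{1}
$$
Given a variogram estimator $\hat\Gamma$, set $\hat\Sigma=-\Pi\hat\Gamma\Pi/2$. The surrogate negative log-likelihood and its gradient on $\mathbb S$ are
$$
L(\Theta)=-\log|\Theta|_++\langle\hat\Sigma,\Theta\rangle,\qquad \nabla L(\Theta)=\hat\Sigma-\Theta^+,
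$$
where $|\cdot|_+$ is the pseudo-determinant.

### 2.3 Hüsler-Reiss block model

The dissimilarity of Capel et al. (2026) is the seminorm
$$
D_{ij}(\Theta)=\Big(\sum_{l\ne i,j}(\Theta_{il}-\Theta_{jl})^2\Big)^{1/2}.
$$
For $\Theta\in\mathbb S$ it vanishes exactly when $\Theta^{(ij)}=\Theta$. The classes of this equivalence relation form the partition $\mathcal C(\Theta)$. The *separation* $\varepsilon(\Theta)$ is the smallest non-zero $D_{ij}(\Theta)$, and is $+\infty$ if there is only one cluster.

For a partition $\mathcal C$ with clusters $C_a$ of sizes $d_a$, let $\mathbb B_{\mathcal C}$ be the space of symmetric matrices that are invariant under relabelling within clusters. Put $\mathbb S_{\mathcal C}=\mathbb S\cap\mathbb B_{\mathcal C}$, which is stable under pseudo-inversion. The orthogonal projection $\bar A$ of a symmetric matrix $A$ onto $\mathbb B_{\mathcal C}$ is its average over these relabellings.

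## 3 Convex fusion procedures for Hüsler-Reiss block models

### 3.1 Penalised optimisation problem

For a convex penalty $\mathcal P$ and $\lambda>0$, we consider
$$
\hat\Theta\in\operatorname*{arg\,min}_{\Theta\in\mathbb S_+}\ \{L(\Theta)+\lambda\mathcal P(\Theta)\}, \tag{2}
$$
where a minimiser is understood to have a finite criterion. The estimator *fuses exactly* if $\mathcal C(\hat\Theta)$ is the true partition.

A *pairwise penalty* has the form
$$
\mathcal P(\Theta)=\sum_{i<j}\exp\{-\zeta D_{ij}(\hat\Gamma)^2\}\;\phi_{ij}\big(D_{ij}(\Theta)\big), \tag{3}
$$
where $\zeta\ge0$ and the convex non-decreasing functions $\phi_{ij}:[0,\infty)\to[0,\infty)$ are non-random. The Clusterpath estimator of Capel et al. corresponds to $\phi_{ij}(x)=x^2$. The choice $\phi_{ij}(x)=w_{ij}x$ gives weighted sum-of-norms penalties.

### 3.2 A penalty based on optimal transport

For a $d\times d$ matrix $M$ with rows $M_{i\cdot}$, define
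$$
T(M)=d\,\sup\mathbb E\langle M_{I\cdot},X\rangle,
$$
where the supremum runs over all couplings of a uniform index $I$ and a standard Gaussian vector $X\in\mathbb R^d$. This seminorm is a maximal correlation functional, as used for risk measures by Ekeland et al. (2012). Set
$$
\alpha_1=K\sqrt{\log d},\qquad \alpha_2=\sqrt{K\log d},\qquad \alpha_3=4\alpha_1+2\sqrt d,
$$
and
$$
F(M)=\frac{\alpha_1}{d}\sum_{i<j}\|M_{i\cdot}-M_{j\cdot}\|+\alpha_2T(M)+\alpha_3\|M\|_* .
$$
The proposed penalty is
$$
\mathcal P^\star(\Theta)=\frac{\alpha_1}{d}\sum_{i<j}|\Theta_{ii}-\Theta_{jj}|+\min_{J\ \rm diagonal}F(\Theta+J). \tag{4}
$$
It is a norm on $\mathbb S$, invariant under relabelling and independent of the data. To fuse a cluster, a penalty must cancel the noise in each of its rows. The terms of (4) share this task.

**The nuclear norm.** After a change of diagonal, a block-structured matrix has rank at most $K$. The nuclear norm with a free diagonal, as in Saunderson et al. (2012), leaves at most $K$ noisy directions in each row.

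**The transport term.** Optimal transport assigns to each cluster a convex cell of Gaussian measure at least $1/K$. Such a cell can be thin in only $O(\log K)$ directions, and $T$ cancels the noise in all the others.

**The sums of norms.** Only the thin directions and the diagonal remain. The noise there has size $\sqrt{\log d}$, against $\sqrt d$ for a whole row, so a small weight suffices.

By Kantorovich duality, $T(M)=\min_{t\in\mathbb R^d}\{\sum_it_i+d\,\mathbb E\max_i(\langle M_{i\cdot},X\rangle-t_i)\}$. Hence (2) with the penalty (4) is a convex stochastic programme with $2d$ auxiliary variables. It involves no search over partitions.

## 4 Statistical framework

Fix $\tau\ge1$, $\kappa\ge2$, $d\ge21$, and a divisor $K$ of $d$ with $2\le K\le d/\log d$. In particular $d/K\ge3$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Limits, and the symbols $o$, $O$, $o_{\mathbb P}$ and $O_{\mathbb P}$ in the proofs, refer to $k\to\infty$ with $d$, $K$ and $\tau$ fixed.

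A sequence of true precision matrices $(\Theta_k)$ is *admissible* if:

- $\tau\Pi\preceq\Theta_k\preceq\kappa\tau\Pi$;
- every cluster of $\Theta_k$ has at least $d/K$ elements;
- $\sqrt k\,\varepsilon(\Theta_k)\to\infty$.

The last condition holds for every constant sequence. We write $\Sigma_k=\Theta_k^+$ and use the scaled loss
$$
\ell_k=k\,\tau^{-2}\,\|\hat\Theta-\Theta_k\|_F^2 .
$$

### 4.1 Fluctuations of the empirical variogram

Let $(y_t)$ be a Poisson process whose intensity is the exponent measure of $\Theta_k$. Let $R_{ti}$ be the rank of $y_{ti}$, counted from the top, and let $I_m=\{t:R_{tm}\le k\}$. We take for $\hat\Sigma$ the average over $m$ of the sample covariance matrices of $(\Pi\log R_t)_{t\in I_m}$. The corresponding $\hat\Gamma$ is the empirical variogram of Engelke and Volgushev (2022).

**Remark 1.** Consider $n$ observations with continuous margins in the domain of attraction. For fixed $k$, point process convergence shows that the ranks entering the empirical variogram converge in law to those above as $n\to\infty$. Since ranks are discrete, they also converge in total variation. Our results therefore apply to such samples when $n$ is large enough for each $k$. We do not quantify how large.

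**Proposition 1.** *For an admissible sequence, the noise $N_k=\tau\sqrt k(\Sigma_k-\hat\Sigma)$ can be written as $G_k+\Delta_k$, where $(G_k,\Delta_k)$ is tight. Every limit in distribution $(G,\Delta)$ has the following properties.*

*(i) $G$ is centred Gaussian in $\mathbb S$, and $c\|A\|_F^2\le\operatorname{Var}\langle G,A\rangle\le2\|A\|_F^2$ for all $A\in\mathbb S$.*

*(ii) $\mathbb E\exp(c\|\Delta\|_{\rm op}^2)\le2d^2$, and $\mathbb E\exp(c\|\Delta x\|^2)\le2$ for every unit vector $x$.*

The term $\Delta_k$ comes from the use of ranks and is absent when the margins are known. The theorems below depend on the sampling scheme only through this proposition.

### 4.2 The optimal error under exact fusion

**Theorem 1 (Lower bound for all convex penalties).** *Let $\mathcal P_k:\mathbb S\to(-\infty,\infty]$ be non-random lower semicontinuous convex functions. There is an admissible sequence, consisting of relabellings of a single matrix with $K$ equal clusters, such that for every choice of $\lambda$, possibly data-dependent,*
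$$
\limsup_{k\to\infty}\ \mathbb P\Big(\mathcal C(\hat\Theta)=\mathcal C(\Theta_k)\ \text{ and }\ \ell_k\le c\,dK^2\log(d/K)\Big)\le Cd^{-c}.
$$

The clusters in this example lie along a line and remain well separated as $k$ grows. Convexity forces the subgradient to be ordered along the line. Exact fusion forces it to cover the range of the noise within each cluster. These ranges add up from one cluster to the next, and their sum appears as bias.

**Theorem 2 (Matching upper bound).** *Let $\mathcal P=\mathcal P^\star$ and $\lambda=\lambda_0/(\tau\sqrt k)$, where $\lambda_0$ is a suitable constant depending only on $\kappa$. For every admissible sequence,*
$$
\liminf_{k\to\infty}\ \mathbb P\Big(\mathcal C(\hat\Theta)=\mathcal C(\Theta_k)\ \text{ and }\ \ell_k\le C\,dK^2\log d\Big)\ge1-C/d .
$$

For $K\le d^{1-\epsilon}$ with $\epsilon>0$ fixed, the best worst-case loss under exact convex fusion therefore has order $dK^2\log d$.

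**Remark 2.** Merging and refitting can do better. By Proposition 1, the unpenalised estimator $\hat\Sigma^+$ has $\ell_k\le Cd^2$ with limiting probability at least $1-C/d$. On that event, thresholding its dissimilarities at a suitable multiple of $\tau d/\sqrt k$ gives the true partition for large $k$. The refitted estimator is the pseudo-inverse of the block average of $\hat\Sigma$. Its loss is at most $C\|\bar N_k\|_F^2$, and the limit of this bound has mean at most $C(K^2+d)$. By Theorem 1, no convex penalty fixed in advance can replace the two extra steps of Capel et al. without losing a factor that grows with $d$.

### 4.3 Pairwise penalties

**Theorem 3 (Lower bound for pairwise penalties).** *Consider penalties (3), possibly depending on $k$, with $\zeta=\zeta_k=o(k)$. There is an admissible sequence such that for every choice of $\lambda$, possibly data-dependent,*
$$
\limsup_{k\to\infty}\ \mathbb P(\ell_k\le c\,d^2)\le C/d
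$$
*and*
$$
\limsup_{k\to\infty}\ \mathbb P\Big(\mathcal C(\hat\Theta)=\mathcal C(\Theta_k)\ \text{ and }\ \ell_k\le c\,d^2K^2\Big)\le C/d .
$$

Capel et al. assume $\zeta=o(\delta_n^{-2})$, where their variogram error $\delta_n$ is at least of order $k^{-1/2}$. Their condition thus implies $\zeta=o(k)$. Among estimators that fuse exactly, (4) improves on every such pairwise penalty by a factor of order at least $d/\log d$. Taking $\phi_{ij}=0$ also confirms that the unpenalised loss has order $d^2$.

**Remark 3.** Theorem 3 concerns the minimiser (2), which is the object of the consistency theorems of Capel et al. It does not cover merging, refitting or nearest-neighbour weights. When $\zeta_k\to\infty$, the separation in our example tends to zero, though more slowly than $k^{-1/2}$. Adaptive weights may do better at a fixed matrix. Some restriction on data-dependent penalties is unavoidable, since such a penalty could encode the partition found in Remark 2.

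## 5 Conclusion

For well-conditioned Hüsler-Reiss block models with clusters of size at least $d/K$, a convex penalty fixed in advance can return the exact partition. In the asymptotic framework of Section 4, its best possible worst-case loss has order $dK^2\log d$ when $K\le d^{1-\epsilon}$. Pairwise penalties do not reach this rate. Beyond $K\asymp\sqrt{d/\log d}$, exact fusion costs more in the worst case than using no penalty at all.

Three questions remain. Our bounds differ by a logarithmic factor when $K=d^{1-o(1)}$. The optimal loss is unknown when there are few clusters of very unequal sizes. Finally, it would be useful to have finite-sample bounds that include the threshold bias.

## Appendix A: Proofs

All statements can be checked along subsequences. We therefore assume that the true partition $\mathcal C$ is constant and that $\Theta_k$ converges. Once Proposition 1 is proved, we also assume that $(G_k,\Delta_k)$ converges in distribution to $(G,\Delta)$, and we put $N=G+\Delta$.

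### A.1 Proof of Proposition 1

We drop the index $k$ from $\Sigma_k$. Define $\hat\Sigma^0$ like $\hat\Sigma$, with $w_t=\Pi\log y_t$ in place of $\Pi\log R_t$. Set
$$
G_k=\tau\sqrt k(\Sigma-\hat\Sigma^0),\qquad \Delta_k=\tau\sqrt k(\hat\Sigma^0-\hat\Sigma).
$$

**The Gaussian part.** For $A\in\mathbb S$, let $q_m(w)=(w-\mu_m)^\top A(w-\mu_m)-\operatorname{tr}(A\Sigma)$. Order the points by their $m$-th coordinate. By (1), the marks $w_t$ are then independent $\mathcal N(\mu_m,\Sigma)$ vectors, independent of that coordinate. The $m$-th sample covariance minus $\Sigma$ thus has inner product $k^{-1}\sum_{t\in I_m}q_m(w_t)+O_{\mathbb P}(1/k)$ with $A$.

Replacing $I_m$ by $\{t:ky_{tm}>1\}$ adds or removes $O_{\mathbb P}(\sqrt k)$ independent centred terms. Hence
$$
\langle G_k,A\rangle=-\frac{\tau}{\sqrt k}\sum_tf(ky_t)+o_{\mathbb P}(1),\qquad f(y)=\frac1d\sum_m1\{y_m>1\}\,q_m(w).
$$
The points $ky_t$ have intensity $k\Lambda$. Moreover $\int f\,d\Lambda=0$, and $\int f^4d\Lambda$ is bounded in $k$. Lyapunov's theorem gives a centred Gaussian limit with variance $\lim\tau^2\int f^2d\Lambda$. By Jensen's inequality,
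$$
\int f^2d\Lambda\le2\operatorname{tr}\{(A\Sigma)^2\}\le2\|A\|_F^2/\tau^2 .
$$

For the lower bound, let $r>1$ and consider the probability measure $\nu=r\Lambda(\,\cdot\cap\{y_1>r\})$, under which $w\sim\mathcal N(\mu_1,\Sigma)$. The polynomial $q=d^{-1}\sum_mq_m$ has quadratic part $A$, so
$$
\|q\|_{L^2(\nu)}^2\ge2\operatorname{tr}\{(A\Sigma)^2\}\ge2\|A\|_F^2/(\kappa\tau)^2 .
$$
Since $\|\mu_1-\mu_m\|=\|\Sigma(e_1-e_m)\|\le\sqrt2/\tau$ and $\tau\ge1$, we have $\|q_m\|_{L^4(\nu)}\le C\|A\|_F/\tau$. Therefore
$$
\|f-q\|_{L^2(\nu)}\le\frac{C\|A\|_F}{\tau}\,\max_m\nu(w_m-w_1\le-\log r)^{1/4}.
$$
The Gaussian variable $w_m-w_1$ has mean at least $-1$ and variance at most $2$. For a large $r$ depending only on $\kappa$, the right-hand side is at most $\|q\|_{L^2(\nu)}/2$. As $\int f^2d\Lambda\ge r^{-1}\|f\|^2_{L^2(\nu)}$, this proves (i).

**Linearisation of the ranks.** If $R_{ti}=j$, then $1/y_{ti}$ is the $j$-th arrival time $S_j$ of a unit Poisson process. Thus $-\log R_{ti}=\log y_{ti}+\eta_{ti}$ with $\eta_{ti}=\log(S_j/j)$.

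We have $\mathbb E\log^2(S_j/j)\le C/j$. Doob's inequality for the reverse martingale $S_j/j$ gives $\sup_{j\ge l}|\log(S_j/j)|=O_{\mathbb P}(l^{-1/2})$ as $l\to\infty$. Since $|I_m|=k$, it follows that
$$
\sum_{t\in I_m}\eta_{ti}^2=O_{\mathbb P}(\log k),\qquad \sum_{t\in I_m}|\eta_{ti}|=O_{\mathbb P}(\sqrt k).
$$
Using ranks therefore changes the $m$-th sample covariance by $\Pi(B+B^\top)\Pi+o_{\mathbb P}(k^{-1/2})$, where the $i$-th row of $B$ is $k^{-1}\sum_{t\in I_m}\eta_{ti}(w_t-\mu_m)^\top$.

For $i\ne m$, put $g=\Gamma_{im}^{1/2}$ and $z_t=(w_{ti}-w_{tm}+g^2/2)/g$. Gaussian regression gives
$$
w_t-\mu_m=z_t\,\Sigma(e_i-e_m)/g+w_t^\perp .
$$
The $w_t^\perp$ are independent centred marks, independent of coordinates $i$ and $m$ of the process. These two coordinates determine $I_m$ and all the $\eta_{ti}$. So the $w_t^\perp$ contribute $O_{\mathbb P}(\sqrt{\log k}/k)$ to the $i$-th row of $B$. The same argument shows that the whole $m$-th row is negligible. Setting $\xi_{mm}=0$ and
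$$
\xi_{im}=\frac1{g\sqrt k}\sum_{t\in I_m}\eta_{ti}z_t,\qquad Y=\frac1d\sum_{i,m}\xi_{im}\,e_i(e_i-e_m)^\top,
$$
we obtain
$$
\Delta_k=-\tau\,\Pi(Y\Sigma+\Sigma Y^\top)\Pi+o_{\mathbb P}(1). \tag{5}
$$

**The limit of $\xi_{im}$.** Now order the points by their $i$-th coordinate. By (1) with index $i$, the $z_j$ are independent $\mathcal N(g,1)$ variables, independent of $(S_j)$. The $j$-th point belongs to $I_m$ exactly when $S_je^{gz_j-g^2/2}$ is at most a common threshold, which equals $k(1+o_{\mathbb P}(1))$.

Fix $\epsilon\in(0,1)$. The terms with $j<\epsilon k$ contribute $O_{\mathbb P}(\sqrt\epsilon)$ to $\xi_{im}$, by a first moment bound. So do the terms with $j>k/\epsilon$, by the maximal inequality above and $\sum_{t\in I_m}|z_t|=O_{\mathbb P}(k)$.

On $[\epsilon,1/\epsilon]$, Donsker's theorem shows that $\sqrt k\log(S_{\lfloor ks\rfloor}/\lfloor ks\rfloor)$ converges in law, for the uniform norm, to $W(s)/s$, where $W$ is a Brownian motion. On the same interval, the signed measures $(gk)^{-1}\sum_jz_j1\{j\in I_m\}\delta_{j/k}$ have total variation $O_{\mathbb P}(1)$. By the law of large numbers they converge weakly in probability to $\psi(s)\,ds$, where
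$$
\psi(s)=\Phi(t_s)-\Phi'(t_s)/g,\qquad t_s=-\frac{\log s}{g}-\frac g2 .
$$
Here $\Phi$ is the standard normal distribution function and $g$ stands for its limit. Hence $\xi_{im}$ converges in law to $\int_0^\infty s^{-1}W(s)\psi(s)\,ds$. This is a centred Gaussian variable with standard deviation at most
$$
\int_0^\infty s^{-1/2}|\psi(s)|\,ds\le2e^{-g^2/8}+e^{-g^2/8}\le3 .
$$

In particular $\Delta_k$ is tight, and in any joint limit $\mathbb E\exp(c\,\xi_{im}^2)\le2$. We have $\|Y\|_{\rm op}\le2\max|\xi_{im}|$, and for a unit vector $x$,
$$
\max(\|Yx\|^2,\|Y^\top x\|^2)\le2\sum_{i,m}\Big(\frac{x_i^2}{d}+\frac1{d^2}\Big)\xi_{im}^2 .
$$
Use (5) and $\tau\|\Sigma\|_{\rm op}\le1$. Bounding a maximum of exponentials by their sum gives the first part of (ii), and Jensen's inequality gives the second. ∎

**Consequences used below.** Let $G'$ be the image of $G$ under an orthogonal projection of the space of symmetric matrices, and let $W_1,\dots,W_d$ be fixed subspaces of $\mathbb R^d$. Gaussian concentration, a net argument and (ii) show that, with probability at least $1-C/d$,
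$$
\begin{gathered}
\|G'\|_{\rm op}\le C\sqrt d,\qquad \|G'\|_\infty+\|\Delta\|_{\rm op}\le C\sqrt{\log d},\\
\|\operatorname{proj}_{W_i}G'e_i\|\le C\sqrt{\dim W_i+\log d}\quad\text{for all } i .
\end{gathered}\tag{6}
$$
By the portmanteau theorem, these bounds hold for $(G_k,\Delta_k)$ with a probability whose lower limit is at least $1-C/d$. We call this *high probability*. The subspaces may depend on $k$, since they converge along a subsequence. By enlarging $C$ in the theorems, we may assume that $d$ exceeds any given constant.

### A.2 Proof of Theorem 1

**The example.** Take clusters $C_1,\dots,C_K$ of size $s=d/K$, and put
$$
u_i=\delta\Big(a-\frac{K+1}2\Big)\quad(i\in C_a),\qquad \delta^{-2}=\frac{d(K^2-1)}{12}. \tag{7}
$$
Then $u$ is a unit vector orthogonal to $\mathbf 1$, with $|u_i|\le\sqrt{3/d}$, and $\delta^{-1}\ge K\sqrt d/4$. Let $Z=uu^\top$ and $\Theta^\circ=\tau(3\Pi+Z)/2$.

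Let $\rho^2=c_0dK^2\log s$, with $c_0$ small, and $r_k=\rho\tau/\sqrt k$. For each relabelling $\Theta$ of $\Theta^\circ$, let $m_k(\Theta)$ be the minimum of $\mathcal P_k$ over the closed ball of radius $r_k$ around $\Theta$ in $\mathbb S$. Choose for $\Theta_k$ a relabelling that maximises $m_k$. This sequence is admissible. Passing to a subsequence and renaming the variables, we may assume $\Theta_k=\Theta^\circ$.

**A consequence of convexity.** Work on the event $\mathcal E$ that $\hat\Theta\in\mathbb S_{\mathcal C}$ and $\ell_k\le\rho^2$. Write
$$
H=-\tau\sqrt k\,\nabla L(\hat\Theta)=N_k+E,\qquad E=\tau\sqrt k(\hat\Theta^+-\Sigma_k). \tag{8}
$$
Then $E\in\mathbb S_{\mathcal C}$. For large $k$ we have $\hat\Theta\succeq\tau\Pi$, and the identity $\hat\Theta^+-\Sigma_k=\hat\Theta^+(\Theta_k-\hat\Theta)\Sigma_k$ gives $\|E\|_F^2\le\ell_k\le\rho^2$.

Fix $i$ and $j$. By the choice of $\Theta_k$, some $\Theta'$ within distance $r_k$ of $\Theta_k^{(ij)}$ satisfies
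$$
\mathcal P_k(\Theta')\le m_k(\Theta_k)\le\mathcal P_k(\hat\Theta).
$$
The penalty is then at most $\mathcal P_k(\hat\Theta)$ on the segment from $\hat\Theta$ to $\Theta'$. Whatever the value of $\lambda$, optimality implies $\langle H,\hat\Theta-\Theta'\rangle\ge0$. Since $r_k\to0$,
$$
\langle H,Z-Z^{(ij)}\rangle\ge-o_{\mathbb P}(1).
$$

Take $i\in C_{a+1}$, $j\in C_a$ and $v=e_i-e_j$. Then $Z-Z^{(ij)}=\delta(vu^\top+uv^\top)-\delta^2vv^\top$. With $x=Hu$, we get
$$
x_i-x_j\ge-2\delta\|H\|_\infty-o_{\mathbb P}(1).
$$
Let $\bar x_a$ be the mean of $x$ over $C_a$. Averaging over $i$ and maximising over $j$ gives
$$
\bar x_{a+1}-\bar x_a\ge\max_{j\in C_a}x_j-\bar x_a-2\delta\|H\|_\infty-o_{\mathbb P}(1). \tag{9}
$$

**Summing along the line.** Put $\omega_a=s\delta\,a(K-a)/2$ for $1\le a<K$. Summation by parts gives $\langle u,x\rangle=\sum_a\omega_a(\bar x_{a+1}-\bar x_a)$. Also $\sum_a\omega_a=1/\delta$ and $\max_a\omega_a\le s\delta K^2/8$, so $\sum_a\omega_a^2\le dK/8$. Define
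$$
\Psi(x)=\sum_{a<K}\omega_a\Big(\max_{j\in C_a}x_j-\bar x_a\Big).
$$
This function is $\sqrt{dK/8}$-Lipschitz. The vector $Eu$ is constant on clusters, so $\Psi(Hu)=\Psi(N_ku)$. Multiplying (9) by $\omega_a$ and summing, we find that on $\mathcal E$,
$$
\Psi(N_ku)\le u^\top Hu+2\|H\|_\infty+o_{\mathbb P}(1)\le|u^\top N_ku|+2\|N_k\|_\infty+3\rho+o_{\mathbb P}(1). \tag{10}
$$

**The size of the noise.** For distinct $i,j$ in the same cluster and $v=e_i-e_j$, the matrix $(vu^\top+uv^\top)/2$ belongs to $\mathbb S$ and has Frobenius norm one. Hence $\operatorname{Var}\{(Gu)_i-(Gu)_j\}\ge c$. Sudakov's minoration gives $\mathbb E\max_{j\in C_a}(Gu)_j\ge c\sqrt{\log s}$, and so
$$
\mathbb E\Psi(Gu)\ge cK\sqrt{d\log s}.
$$
By Gaussian concentration and the bound on $\|\Delta u\|$ in Proposition 1,
$$
\mathbb P\big(\Psi(Nu)\le\mathbb E\Psi(Gu)-t\sqrt{dK}\big)\le Ce^{-ct^2}.
$$
Take $t$ equal to a small multiple of $\sqrt{K\log s}$, and note that $K\log s\ge\log d$. Then $\Psi(Nu)\ge cK\sqrt{d\log s}$ with probability at least $1-Cd^{-c}$.

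On the other hand, $|u^\top Nu|+2\|N\|_\infty\le C\sqrt{\log d}$ with probability at least $1-C/d$. For small $c_0$ and large $d$, these two bounds are incompatible with (10). Thus $\limsup\mathbb P(\mathcal E)\le Cd^{-c}$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal V$ be the space of vectors that are constant on the clusters of $\mathcal C$, so that $\dim\mathcal V\le K$. Let $Q$ be the orthogonal projection onto $\mathcal V$, let $Q^\perp=I-Q$, and let $\gamma$ be the standard Gaussian measure on $\mathcal V$.

For $\Theta\in\mathbb S_{\mathcal C}$, let $M$ be obtained from $\Theta$ by replacing each diagonal entry with the off-diagonal coefficient of its cluster. All rows of $M$ indexed by $C_a$ equal the same vector $\theta_a\in\mathcal V$, which depends linearly on $\Theta$. If $\mathcal C(\Theta)=\mathcal C$, then $\|\theta_a-\theta_b\|\ge\varepsilon(\Theta)>0$ for $a\ne b$. In that case there are numbers $t_a$ such that the convex cells
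$$
\mathcal A_a=\{x\in\mathcal V:\ \langle x,\theta_a\rangle-t_a\ge\langle x,\theta_b\rangle-t_b\ \text{ for all } b\}
$$
satisfy $\gamma(\mathcal A_a)=d_a/d\ge1/K$. Indeed, these are the first-order conditions for minimising $\sum_at_ad_a/d+\int\max_a(\langle x,\theta_a\rangle-t_a)\,d\gamma$; see Aurenhammer et al. (1998).

Let $b_a$ and $\Xi_a=\Xi_a(\Theta)$ be the mean and covariance of $\gamma(\cdot\mid\mathcal A_a)$. We first establish three lemmas.

**Lemma 1.** *(i) We have $\|b_a\|^2\le2\log K$. All eigenvalues of $\Xi_a$ on $\mathcal V$ are at least $1/(eK^2)$, and at most $11\log K$ of them are below $1/2$.*

*(ii) There is $\epsilon_K>0$, depending only on $K$, with the following property. If $\max_a\|\theta_a'-\theta_a\|\le\epsilon_K\min_{a\ne b}\|\theta_a-\theta_b\|$, then the cells of $(\theta'_a)$ satisfy $\Xi'_a\succeq\Xi_a/2$.*

*Proof.* The relative entropy of $\gamma(\cdot\mid\mathcal A_a)$ with respect to $\gamma$ is at most $\log K$. Among laws with a given mean and covariance, relative entropy is smallest for the Gaussian one. If $\sigma_j$ are the eigenvalues of $\Xi_a$, this gives
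$$
\|b_a\|^2+\sum_j(\sigma_j-1-\log\sigma_j)\le2\log K .
$$
Each summand is non-negative, and exceeds $0.19$ when $\sigma_j<1/2$. This proves (i).

For (ii), suppose the ratio of the maximum to the minimum is at most $\epsilon<1/2$. Let $\eta=K^{-2}\max_{a\ne b}\gamma(\mathcal A_a\cap\mathcal A'_b)$, and assume $\eta>0$. The two families of cells have the same masses, so the numbers $\gamma(\mathcal A_a\cap\mathcal A_b')$, $a\ne b$, form a circulation. It is a sum of at most $K^2$ weighted simple cycles. Hence some cycle $a_1,\dots,a_r$ has $\gamma(\mathcal A_{a_l}\cap\mathcal A'_{a_{l+1}})\ge\eta$ for every $l$, with $a_{r+1}=a_1$.

By Markov's inequality, each of these sets has measure at least $\eta/2$ inside the ball of radius $R=\sqrt{2K/\eta}$. For points $x_l$ in these parts, the inequalities defining the cells give
$$
\sum_l\langle x_l,\theta_{a_l}-\theta_{a_{l+1}}\rangle\ \ge\ 0\ \ge\ \sum_l\langle x_l,\theta'_{a_l}-\theta'_{a_{l+1}}\rangle .
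$$
The left sum therefore lies between $0$ and $2KR\max_a\|\theta'_a-\theta_a\|$. With $x_2,\dots,x_r$ fixed, this confines $x_1$ to a slab of width at most $2KR\epsilon$. Thus $\eta/2\le2KR\epsilon$, that is, $\eta\le CK\epsilon^{2/3}$.

It follows that $\gamma(\mathcal A_a\triangle\mathcal A'_a)$, and hence $\|\Xi_a'-\Xi_a\|_{\rm op}$, tends to zero with $\epsilon$ at a rate depending only on $K$. The lower bound on the eigenvalues in (i) concludes the proof. ∎

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Let $X$ be log-concave with mean $b$ and invertible covariance $\Xi$. If $h_1,\dots,h_s$ sum to zero and $\|\Xi^{-1/2}h_i\|\le c_1$, then $X$ can be coupled with a uniform index $I\in\{1,\dots,s\}$ so that $\mathbb E[X\mid I=i]=b+h_i$.*

*Proof.* We may assume $b=0$ and that $\Xi$ is the identity. The compact convex set $\{\mathbb E[f(X)X]:|f|\le1/4\}$ has support function $v\mapsto\mathbb E|\langle v,X\rangle|/4$. The $L^1$ and $L^2$ norms of a real log-concave variable are comparable up to an absolute constant, by Borell's lemma. So this set contains a centred ball of some absolute radius $c_1$.

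Choose $f_i$ with $\mathbb E[f_i(X)X]=h_i$, and subtract its mean. Then $\mathbb Ef_i(X)=0$ and $|f_i|\le1/2$. The rule
$$
\mathbb P(I=i\mid X)=\frac1s\Big(1+f_i(X)-\frac1s\sum_jf_j(X)\Big)
$$
defines the required coupling. ∎

For a symmetric matrix $H$, let $H^\circ$ be $H$ with its diagonal set to zero. If $H\perp\mathbb B_{\mathcal C}$, then also $H^\circ\perp\mathbb B_{\mathcal C}$. In that case $QH^\circ Q=0$, and the entries $H_{ii}$ sum to zero on each cluster. In the next lemma, (4) is viewed as a function on all symmetric matrices.

**Lemma 3.** *Let $\mathcal C(\Theta)=\mathcal C$. There is $S\in\mathbb B_{\mathcal C}$ with $\|S\|_F\le CK\sqrt{d\log d}$ such that $S+H\in\partial\mathcal P^\star(\Theta)$ for every symmetric $H\perp\mathbb B_{\mathcal C}$ satisfying the following conditions.*

*(a) $\|H^\circ\|_{\rm op}\le\sqrt d$ and $|H_{ii}|\le\frac12\sqrt{\log d}$ for all $i$.*

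*(b) $2QH^\circ e_i=x_i+y_i$, where $x_i,y_i\in\mathcal V$ each sum to zero on every cluster, $\|x_i\|\le\frac12\sqrt{\log d}$, and $\|\Xi_a^{-1/2}y_i\|\le c_1\alpha_2$ for $i\in C_a$.*

*Proof.* We construct a subgradient of each term of $F$ at $M$.

*Sum of norms.* We use the usual certificate of convex clustering (Panahi et al., 2017). For $i\in C_a$ and $j\in C_b$ with $a\ne b$, put $z_{ij}=(\theta_a-\theta_b)/\|\theta_a-\theta_b\|$. For $i,j\in C_a$, put $z_{ij}=d(x_i-x_j)/(\alpha_1d_a)$, which has norm at most one. The matrix with rows $(\alpha_1/d)\sum_jz_{ij}$ is a subgradient. For $i\in C_a$ its row equals $v_a+x_i$, where $v_a\in\mathcal V$ does not depend on $H$ and $\|v_a\|\le\alpha_1$.

*Transport term.* Let $X$ be standard Gaussian in $\mathbb R^d$. When $QX\in\mathcal A_a$, draw $I$ in $C_a$ by applying Lemma 2 to the log-concave law $\gamma(\cdot\mid\mathcal A_a)$ with $h_i=y_i/\alpha_2$, independently of $Q^\perp X$. Then $I$ is uniform on $\{1,\dots,d\}$. The coupling is optimal, because the cluster of $I$ always maximises $\langle X,\theta_a\rangle-t_a$, and the mean of $t_a$ is the same under all couplings. Hence the matrix with rows $\alpha_2\mathbb E[X\mid I=i]=\alpha_2b_a+y_i$ is a subgradient of $\alpha_2T$.

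Let $B$ have rows $v_a+\alpha_2b_a$. They lie in $\mathcal V$ and have norm at most $2\alpha_1$, by Lemma 1 and $2\log K\le K$. After symmetrisation, the first two terms of $F$ have the subgradient $(B+B^\top)/2+H^\circ Q+QH^\circ$.

*Nuclear norm.* Put $S_1=(B+B^\top)/2+\alpha_3\operatorname{sgn}(M)$, with the sign taken spectrally. Let $J$ be diagonal with $J_{ii}=(S_1)_{ii}\,d_a/(d_a-1)$ for $i\in C_a$. Then $S_1-Q^\perp JQ^\perp$ has zero diagonal. Since $\|Qe_i\|^2=1/d_a$ and $d_a\ge3$,
$$
|J_{ii}|\le\frac{d_a}{d_a-1}\Big(\frac{2\alpha_1}{\sqrt{d_a}}+\frac{\alpha_3}{d_a}\Big)\le2\alpha_1+\frac{\alpha_3}2=\alpha_3-\sqrt d .
$$
Thus $\|H^\circ-J\|_{\rm op}\le\alpha_3$. The range of $M$ lies in $\mathcal V$, so $\alpha_3\operatorname{sgn}(M)+Q^\perp(H^\circ-J)Q^\perp$ is a subgradient of $\alpha_3\|\cdot\|_*$ at $M$.

Adding the three subgradients and using $QH^\circ Q=0$, we obtain
$$
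S_1-Q^\perp JQ^\perp+H^\circ\in\partial F(M).
$$
This matrix has zero diagonal. Consequently $M$ attains the minimum in (4), and the same matrix is a subgradient at $\Theta$ of the second term of (4).

*Diagonal term.* The sum-of-norms certificate in dimension one, with $z_{ij}=\operatorname{sgn}(\Theta_{ii}-\Theta_{jj})$ between clusters, applies to the first term of (4). It gives the subgradient $S_2+(H-H^\circ)$, where $S_2\in\mathbb B_{\mathcal C}$ is diagonal with entries bounded by $\alpha_1$.

Take $S=S_1-Q^\perp JQ^\perp+S_2$. The bound on its norm follows from $\|S_1\|_F\le2\alpha_1\sqrt d+\alpha_3\sqrt K$, $\|J\|_F\le\frac32\|S_1\|_F$ and $\|S_2\|_F\le\alpha_1\sqrt d$. ∎

**Proof of Theorem 2.** We follow the primal-dual witness scheme of Wainwright (2009): we solve the problem on $\mathbb S_{\mathcal C}$ and check that the solution is a global minimiser.

*Step 1: the noise.* Let $W_a\subset\mathcal V$ be spanned by the eigenvectors of $\Xi_a(\Theta_k)$ with eigenvalue below $1/2$. This space is non-random and has dimension at most $11\log K$.

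Put $H=(N_k-\bar N_k)/\lambda_0$. For $i\in C_a$, let $x_i$ and $y_i$ be the projections of $2QH^\circ e_i$ onto $W_a$ and onto its orthogonal complement in $\mathcal V$. Both sum to zero on $C_a$, since $QH^\circ Q=0$.

The matrices $\lambda_0H$ and $\lambda_0H^\circ$ are images of $N_k$ under orthogonal projections that multiply the operator norm by at most $4$. By (6), with high probability,
$$
\|H^\circ\|_{\rm op}\le\frac{C\sqrt d}{\lambda_0},\qquad |H_{ii}|+\|x_i\|\le\frac{C\sqrt{\log d}}{\lambda_0},\qquad \|y_i\|\le\frac{C\alpha_2}{\lambda_0}.
$$
Choose $\lambda_0$ so large that these bounds imply (a), $\|x_i\|\le\frac12\sqrt{\log d}$ and $\|y_i\|\le c_1\alpha_2/2$. Since $\dim\mathbb S_{\mathcal C}\le K^2$, with high probability we also have $\|\bar N_k\|_F\le C(K+\sqrt{d\log d})$ and $\hat\Sigma\in\mathbb S_+$. We work on these events.

*Step 2: the restricted problem.* The criterion has a unique minimiser $\tilde\Theta$ on $\mathbb S_{\mathcal C}\cap\mathbb S_+$. It satisfies
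$$
\tilde\Theta^+-\overline{\hat\Sigma}=\lambda\tilde S,
$$
where $\tilde S\in\mathbb S_{\mathcal C}$ is a subgradient at $\tilde\Theta$ of the restriction of $\mathcal P^\star$ to $\mathbb S_{\mathcal C}$.

Matrices with partition exactly $\mathcal C$ are dense in $\mathbb S_{\mathcal C}$. Lemma 3 with $H=0$ therefore shows that this restriction is $CK\sqrt{d\log d}$-Lipschitz. Hence
$$
\tau\sqrt k\,\|\tilde\Theta^+-\Sigma_k\|_F\le\|\bar N_k\|_F+\lambda_0\|\tilde S\|_F\le CK\sqrt{d\log d}.
$$
For large $k$ this gives $\tilde\Theta\preceq2\kappa\tau\Pi$, and then
$$
k\tau^{-2}\|\tilde\Theta-\Theta_k\|_F^2\le C\,dK^2\log d .
$$

*Step 3: global optimality.* By admissibility, $\|\tilde\Theta-\Theta_k\|_F=o(\varepsilon(\Theta_k))$. So for large $k$, every $\Theta\in\mathbb S_{\mathcal C}$ close enough to $\tilde\Theta$ has partition $\mathcal C$. By Lemma 1(ii), it also satisfies $\Xi_a(\Theta)\succeq\Xi_a(\Theta_k)/2$. Consequently $\|\Xi_a(\Theta)^{-1/2}y_i\|\le2\|y_i\|\le c_1\alpha_2$, and Lemma 3 applies at $\Theta$.

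For such $\Theta$ and any $A\in\mathbb S$ with $\bar A=0$, we have $\langle S,A\rangle=0$. Therefore
$$
\mathcal P^\star(\Theta+A)\ge\mathcal P^\star(\Theta)+\langle H,A\rangle\ge\mathcal P^\star(\tilde\Theta)+\langle\tilde S+H,\ \Theta+A-\tilde\Theta\rangle .
$$
The matrices $\Theta+A$ cover a neighbourhood of $\tilde\Theta$ in $\mathbb S$. By convexity, $\tilde S+H$ is a subgradient of $\mathcal P^\star$ on $\mathbb S$ at $\tilde\Theta$. Finally,
$$
\lambda(\tilde S+H)=\tilde\Theta^+-\hat\Sigma=-\nabla L(\tilde\Theta).
$$
Thus $\tilde\Theta$ solves (2), and strict convexity gives $\hat\Theta=\tilde\Theta$. ∎

### A.4 Proof of Theorem 3

The argument opposes noise and bias, in the spirit of Bellec (2018). Slopes that are large enough to cancel the noise within clusters must create a large bias between clusters.

**The example.** Let $\epsilon_k=\min\{1/2,(k\zeta_k)^{-1/4}\}$. Then $k\epsilon_k^2\to\infty$ and $\zeta_k\epsilon_k^2\to0$. Let $a_{ij}$ be the right derivative of $\phi_{ij}$ at $\tau\epsilon_k\delta/2$, with $u$ and $\delta$ as in (7). For $Z=uu^\top$,
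$$
D_{ij}(Z)=|u_i-u_j|\,(1-u_i^2-u_j^2)^{1/2},\qquad 1-u_i^2-u_j^2\ge1/2 .
$$

Permute the entries of $u$ uniformly at random. A given pair then lies within a cluster with probability at most $1/K$. Also $\mathbb E(u_i-u_j)^2=2/(d-1)$ and $|u_i-u_j|\le2\sqrt{3/d}$, so $\mathbb ED_{ij}(Z)\ge1/(3\sqrt d)$. Hence some relabelling satisfies
$$
\sum_{\rm within}a_{ij}\le\frac{3\sqrt d}K\sum_{i<j}a_{ij}D_{ij}(Z), \tag{11}
$$
where the first sum runs over pairs in the same cluster. Use this relabelling, which we may take constant along a subsequence, and set $\Theta_k=\tau(\frac32\Pi+\epsilon_kZ)$.

This sequence is admissible. Moreover $D_{ij}(\hat\Gamma)=O_{\mathbb P}(\epsilon_k)$, so all the exponential weights lie in $[1/2,1]$ with probability tending to one. We assume that they do.

Let $\mathcal E$ be the union of the two events in the theorem, with a small constant $c_0$ in place of $c$. Define $H=N_k+E$ as in (8), and let
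$$
\mathbb T=\{A\in\mathbb S:\ Au=0,\ \ A_{ii}=0\text{ for all }i,\ \ \bar A=0\}.
$$
For large $d$, $\dim\mathbb T\ge d(d-1)/2-2d-K^2\ge d^2/4$. On $\mathcal E$ and for large $k$, we have $\|E\|_F^2\le\ell_k$ as before, and $E\in\mathbb S_{\mathcal C}$ under exact fusion. In both cases,
$$
\|E\|_F\le\sqrt{c_0}\,dK,\qquad \|\operatorname{proj}_{\mathbb T}E\|_F\le\sqrt{c_0}\,d . \tag{12}
$$

**The optimality condition.** By the chain rule, $H=\sum_{i<j}s_{ij}g_{ij}$ with $g_{ij}\in\partial D_{ij}(\hat\Theta)$. Here $s_{ij}\ge0$ is the product of $\lambda'=\tau\sqrt k\,\lambda$, the exponential weight, and a slope of $\phi_{ij}$ at $D_{ij}(\hat\Theta)$. On $\mathcal E$ we have $\hat\Theta=\tau\{\frac32\Pi+\epsilon_k(Z+o(1))\}$, and $D_{ij}(\Pi)=0$. For large $k$ this has the following consequences.

For a pair within a cluster, $s_{ij}\le\lambda'a_{ij}$. Since $D_{ij}$ is a seminorm, $|\langle g_{ij},A\rangle|\le D_{ij}(A)$ for all $A\in\mathbb S$. In particular $\langle g_{ij},Z\rangle=0$.

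For a pair in different clusters, $s_{ij}\ge\lambda'a_{ij}/2$ and $g_{ij}=\nabla D_{ij}(Z)+o(1)$. For $A\in\mathbb T$,
$$
\langle\nabla D_{ij}(Z),A\rangle=\frac{u_i-u_j}{D_{ij}(Z)}\sum_{l\ne i,j}u_l(A_{il}-A_{jl})=\frac{(u_i-u_j)^2A_{ij}}{D_{ij}(Z)}.
$$
Hence $|\langle g_{ij},A\rangle|\le3D_{ij}(Z)\|A\|_\infty$. Also $\langle g_{ij},Z\rangle\ge D_{ij}(Z)/2$.

Put $\sigma=\sum_{i<j}s_{ij}D_{ij}(Z)$. By (11), $\sum_{\rm within}s_{ij}\le6\sqrt d\,\sigma/K$. We conclude that for all $A\in\mathbb T$,
$$
\langle H,Z\rangle\ge\frac\sigma2,\qquad \langle H,A\rangle\le\sigma\Big(\frac{6\sqrt d}K\max_{i<j}D_{ij}(A)+3\|A\|_\infty\Big). \tag{13}
$$

**Conclusion.** Take $A=\operatorname{proj}_{\mathbb T}G_k$, and note that $D_{ij}(A)\le\sqrt2\|A\|_{\rm op}$. Proposition 1, Gaussian concentration and (6) give, with high probability,
$$
\|A\|_F\ge cd,\quad \max_{i<j}D_{ij}(A)\le C\sqrt d,\quad \|A\|_\infty+|\langle N_k,Z\rangle|\le C\sqrt{\log d},\quad \|\Delta_k\|_F\le C\sqrt{d\log d}.
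$$
For small $c_0$ and large $d$, (12) then yields
$$
\langle H,A\rangle\ge\|A\|_F\big(\|A\|_F-\|\Delta_k\|_F-\|\operatorname{proj}_{\mathbb T}E\|_F\big)\ge cd^2 .
$$
Since $\sqrt{\log d}\le d/K$, the second inequality in (13) gives $\sigma\ge cdK$. The first one then gives
$$
\|E\|_F\ge\langle H,Z\rangle-|\langle N_k,Z\rangle|\ge cdK-C\sqrt{\log d}.
$$
This contradicts (12) when $c_0$ is small and $d$ is large. Hence $\limsup\mathbb P(\mathcal E)\le C/d$. ∎
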